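\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Au}{\mathsf{A}_{u}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Nonstationary Autoregressive Processes with Arbitrary Noise: Rate-Distortion Function and Data Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the recursion $U_t=aU_{t-1}+Z_t$ with $U_0=0$, $a>1$ and Gaussian noise, $\log a$ is both the floor of the rate-distortion function and the least data rate that stabilizes the system. We determine what happens when the i.i.d.\ noise has an arbitrary law $P$ of finite variance. If $P$ is not discrete, however singular it is, the rate-distortion function is $\log a$ plus that of the stationary solution of the same recursion, and the data rate is $\log a$. This extends to vector systems. If $P$ is discrete, then for all $a$ outside a set of Hausdorff dimension zero the rate-distortion function is obtained by time sharing between that curve and lossless coding, and the least average data rate is $\min\{\log a,H(P)\}$. For the same gains and bounded discrete noise, the least fixed rate that keeps the $\beta$-th moment bounded is $\sup_Q \min\{\log a,H(Q)\}/(1+D(Q\|P)/(\beta\log a))$, which in general depends on $\beta$. The proofs use a separability argument that produces almost periods of the normalized state, a uniform counting bound derived from a theorem of Shmerkin, and a quantizer that makes lossy and lossless progress with the same bits.
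\end{abstract}

\begin{IEEEkeywords}
Unstable processes, rate-distortion theory, sources with memory, data-rate theorem, control under communication constraints, self-similar measures.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Overview}
\IEEEPARstart{T}{wo} questions about the process
\begin{align}
U_0=0,\qquad U_t=aU_{t-1}+Z_t,\quad t\ge1, \label{eq:model}
\end{align}
are the subject of this paper. Here $a>1$, and the $Z_t$ are independent copies of a random variable $Z$ whose law $P$ is only assumed to have finite variance.

The first question is how far the process can be compressed. The recursion in~\eqref{eq:model} has a stationary solution, $V_t=-\sum_{j\ge1}a^{-j}Z_{t+j}$. For Gaussian noise the rate-distortion functions of the two processes under mean squared error satisfy
\begin{align}
\R_U(d)=\log a+\R_V(d). \label{eq:HA}
\end{align}
We prove~\eqref{eq:HA} for every law that is not discrete, that is, not concentrated on a countable set. This includes Cantor laws of any dimension, zero included, and laws that are mostly atomic. For discrete laws~\eqref{eq:HA} can fail, and we show that outside a zero-dimensional set of gains it is replaced by
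\begin{align}
\R_U(d)=\inf_{0<\theta\le1}\Big\{(1-\theta)H(Z)+\theta\big[\log a+\R_V(d/\theta)\big]\Big\}. \label{eq:main}
\end{align}
The optimal description is exact on an initial part of the block and lossy on the rest.

The second question is what rate a causal code needs in order to follow $U_t$ with a bounded error moment or, equivalently, to stabilize the associated plant. For variable-length codes the answer is the floor of $\R_U$, for every gain and every noise law. For fixed-length codes and bounded discrete noise the answer can be strictly larger. We give a single-letter formula for it, for the same gains as in~\eqref{eq:main}.

\subsection{Motivations}
Tian and Kostina~\cite{TK} found the dispersion of~\eqref{eq:model} for Gaussian noise. In their analysis the term $\log a$ comes from one exponentially large eigenvalue of the covariance matrix, and they remark that the resulting floor of the rate-distortion function coincides with the rate in the data-rate theorem of control. The covariance matrix is the same for all noise laws of a given variance. It therefore cannot tell whether these facts belong to the system or to the Gaussian law.

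Disturbances without a density are common: arrivals counted in whole units, rare shocks of a few fixed sizes, inputs from digital devices. Converses based on differential entropy say nothing about them when the initial state is known. Our results show that the coincidence noticed in~\cite{TK} holds for every noise law, while the common value need not be $\log a$.

\subsection{Notations}
Logarithms are natural, $x^+=\max\{x,0\}$ and $0\cdot\infty=0$. We write $x_1^n=(x_1,\ldots,x_n)$, $|\cdot|$ for the Euclidean norm or the size of a set, and $\fl{x}$ for the coordinatewise integer part. Shannon entropy, mutual information and relative entropy are $H$, $I$ and $D$. The noise is indexed by $t\in\mathbb Z$, and $\mathbf Z$ is the whole sequence. For a process $X$,
\begin{align}
\R_{X_1^n}(d)=\inf_{\E|X_1^n-\hat X_1^n|^2\le nd}\frac1n I(X_1^n;\hat X_1^n),\qquad \R_X(d)=\limsup_{n\to\infty}\R_{X_1^n}(d),
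\end{align}
where $d>0$. This is also the least rate of variable-length block codes with mean distortion $d$~\cite{LiEG}. For a stationary process $V$ of finite variance, subadditivity gives $\R_V=\lim_n\R_{V_1^n}=\inf_n\R_{V_1^n}$, and $\R_V$ is finite, nonincreasing, convex and continuous on $(0,\infty)$.

\section{Previous Works}

\subsection{Rate-distortion Theory of Unstable Sources}
Berger~\cite{Berger} treated the Wiener process and Gray~\cite{Gray} the Gaussian autoregressions. Hashimoto and Arimoto~\cite{HA} isolated the contribution of the unstable roots, which gives~\eqref{eq:HA}; see also~\cite{GH}. Second-order refinements for Gaussian sources are in~\cite{TK,Tasci}. The closest result to ours is due to Sahai and Mitter~\cite[Th.~2.4]{SM}, who proved~\eqref{eq:HA} for scalar systems whose noise has a Riemann-integrable density. We borrow their division of the source into an accurately described endpoint and a stable process that runs backward in time. We know of no earlier formula for $\R_U$ when the noise has no density.

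\subsection{Data-rate Theorems}
The threshold $\log a$ for bounded disturbances is due to~\cite{WB,TM}. Nair and Evans~\cite{NE} proved it for mean-square stability with unbounded noise, and Kostina, Peres, Ranade and Sellke~\cite{KPRS} showed that $\fl a+1$ symbols per step are enough. The stochastic converses in these works rest on a density for the initial state or for the noise. Streaming a discrete source without loss over a fixed-rate link is governed by R\'enyi entropy~\cite{Jelinek,CS}. Our fixed-length code uses the tilted law of that theory.

\subsection{Self-similar Measures}
For finitely supported noise, $W=\sum_{j\ge1}a^{-j}Z_j$ has a self-similar law. Its dimension is $I(Z_1;W)/\log a$. Identities of this kind go back to Ledrappier~\cite{Led}, and this one is due to Feng and Hu~\cite{FH}. Hochman~\cite{Hoch} proved that the dimension is $\min\{1,H(Z)/\log a\}$ under exponential separation. Varj\'u~\cite{Varju} treated Bernoulli convolutions with transcendental parameter, and a recent preprint~\cite{OAI} removes the separation hypothesis. Hochman also showed that random affine maps drawn from a law of positive dimension give dimension one~\cite{Hoch2}. Lemma~\ref{lem:growth} below needs no assumption on the dimension of the noise.

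Dimension determines only the floor of $\R_U$. For the whole curve we use Shmerkin's stronger theorem on $L^q$ norms~\cite{Shm}, which Jordan and Rapaport~\cite{JR} used earlier to study projections of ergodic measures. Our fixed-length converse is in effect a bound on the quantization dimension~\cite{GL} of $W$. For finite support it is closely related to the results of~\cite{BF,KNZ}, which concern a single quantizer and give no causal code.

\section{The Rate-distortion Function}

\subsection{The Floor}
We begin with the vector recursion $U_t=\A U_{t-1}+Z_t$, $U_0=0$, where $\E|Z|^2<\infty$ and $\A$ has no eigenvalue on the unit circle. Let $\Pi$ be the spectral projection onto the unstable subspace. Identify that subspace isometrically with $\R^p$, where $p\ge1$, and let $\Au$ be the restriction of $\A$ to it. Define
\begin{align}
V_t&=\sum_{j\ge0}\A^j(\mathsf I-\Pi)Z_{t-j}-\sum_{j\ge1}\Au^{-j}\Pi Z_{t+j},
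& W&=\sum_{j\ge1}\Au^{-j}\Pi Z_j,\\
h&=\log|\det\Au|,
& J&=I(Z_1;W).
\end{align}
The process $V$ is the stationary solution of the recursion, $W=-\Pi V_0$, and
\begin{align}
U_t=V_t-\A^tV_0. \label{eq:UV}
\end{align}
In the scalar case $h=\log a$.

\begin{theorem}\label{th:floor}
For every noise law, $\frac1nH(\fl{\Pi U_n})\to J\le h$, and
\begin{align}
J\le\R_U(d)\le J+\R_V(d),\qquad d>0.
\end{align}
In particular, $\R_U(d)=J$ whenever $d\ge d_{\max}=\E|V_0-\E V_0|^2$.
\end{theorem}

The proof is in Appendix~\ref{app:floor}.

\subsection{Noise That Is Not Discrete}
\begin{definition}
The noise is \emph{diffuse} if, for every $\Au$-invariant subspace $\mathcal E\ne\R^p$, the image of $\Pi Z$ in $\R^p/\mathcal E$ is not discrete.
\end{definition}

Scalar noise is diffuse exactly when it is not discrete. Noise of the form $\mathsf B\zeta$, where the coordinates of $\zeta$ are independent and not discrete, is diffuse exactly when $(\A,\mathsf B)$ is stabilizable.

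\begin{theorem}\label{th:diffuse}
If the noise is diffuse, then $J=h$ and $\R_U(d)=h+\R_V(d)$ for all $d>0$.
\end{theorem}

The main step is that the state keeps its full entropy rate even after an arbitrarily fine quantization of the noise has been revealed. Put $T_n=\fl{\Au^nW}$.

\begin{lemma}\label{lem:growth}
Let $S_t=\phi(Z_t)$, where $\phi$ is measurable and takes countably many values. Let $S=(S_t)_{t\in\mathbb Z}$ and $J_S=I(Z_1;W|S)$.
\begin{enumerate}
\item[(a)] $\frac1nH(T_n|S)\to J_S\le h$.
\item[(b)] If the noise is diffuse, then $J_S=h$.
\end{enumerate}
\end{lemma}

The idea behind (b) is as follows. Since $J_S$ is finite, uncountably many translates of the law of $W$ are absolutely continuous with respect to one measure. By separability, two of them are close in total variation. The law is then nearly uniform across a long range of scales, which is impossible if $J_S<h$. Lemma~\ref{lem:growth} is proved in Appendix~\ref{app:growth}, and Theorem~\ref{th:diffuse} in Appendix~\ref{app:diffuse}.

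\subsection{Discrete Noise}
We return to the scalar model~\eqref{eq:model}. Let $Z$ be discrete with set of atoms $\cZ$, and write $\omega(z_1^n)=\sum_{i=1}^na^{-i}z_i$.

\begin{definition}
The gain $a$ is \emph{separating} if, for every finite $\mathcal F\subseteq\cZ$ with $|\mathcal F|\ge2$, there is $\varepsilon\in(0,1)$ such that
\begin{align}
\Delta_n=\min\{|\omega(z)-\omega(z')|:\ z,z'\in\mathcal F^n,\ z\ne z'\}\ge\varepsilon^n
\end{align}
for infinitely many $n$.
\end{definition}

For each $\mathcal F$, the gains that violate this condition form a set of Hausdorff dimension zero~\cite[Th.~1.8]{Hoch}. There are countably many $\mathcal F$, so the set of gains that are not separating also has dimension zero. The condition is often easy to check. For $a=6/5$ and $\cZ=\{0,1\}$, the number $6^n(\omega(z)-\omega(z'))$ is an integer, and it is nonzero by the rational root theorem. Hence $\Delta_n\ge6^{-n}$.

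\begin{theorem}\label{th:discrete}
Let $Z$ be discrete, with $H(Z)\le\infty$, and let $a$ be separating. Then~\eqref{eq:main} holds for all $d>0$.
\end{theorem}

Taking $d\ge d_{\max}$ and using Theorem~\ref{th:floor} gives
\begin{align}
J=\min\{\log a,H(Z)\}, \label{eq:J}
\end{align}
which for finite support is Hochman's formula.

\begin{remark}
If $H(Z)\le\log a$, then $\R_U(d)=H(Z)$ for every $d$: allowing distortion saves nothing. Now let $\cZ$ be finite and $H(Z)>\log a$. Since $Z_t=V_t-aV_{t-1}$, Fano's inequality gives $\R_V(0^+)\ge H(Z)$, so~\eqref{eq:HA} fails at small $d$. The graph of $\R_U$ follows the tangent from $(0,H(Z))$ to the curve $\log a+\R_V$, and then follows the curve.
\end{remark}

The difficulty in the converse is that the encoder chooses the reproduction. It might choose one for which unusually many compatible noise sequences lead to nearly the same endpoint. The next lemma excludes this for all choices at once.

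\begin{lemma}\label{lem:count}
Let $\cZ$ be finite, let $a$ be separating, and fix $m\ge1$. As $K\to\infty$, uniformly over $x\in\R$ and over lists $\cL_1,\ldots,\cL_K\subseteq\cZ^m$ of size at most $a^m$,
\begin{align}
\big|\{z\in\cL_1\times\cdots\times\cL_K:\ \omega(z)\in[x,x+a^{-Km}]\}\big|\le e^{o(K)}. \label{eq:count}
\end{align}
\end{lemma}

Lemma~\ref{lem:count} and Theorem~\ref{th:discrete} are proved in Appendix~\ref{app:B}.

\section{The Data Rate}

\subsection{Causal Codes}
In a \emph{variable-length code}, the encoder sends at each time $t$ a binary word that is a function of $U_1^t$. The word, which may be empty, belongs to a prefix-free set determined by the earlier words. The rate is the limit superior of the expected number of nats sent per step. In a \emph{fixed-length code}, the encoder sends one of $M$ symbols at each of the times $m,2m,\ldots$, and the rate is $\frac1m\log M$.

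In both cases $\hat U_t$ is a function of what has been received by time $t$. For $\beta>0$, let $R^{\rm var}_\beta$ and $R^{\rm fix}_\beta$ be the infima of the rates at which
\begin{align}
\sup_t\E|U_t-\hat U_t|^\beta<\infty \label{eq:stable}
\end{align}
is attainable. These are also the rates needed to stabilize the plant $X_t=\A X_{t-1}+Z_t-C_t$, $X_0=0$, because the substitution $C_t=\hat U_t-\A\hat U_{t-1}$, $\hat U_0=0$, gives $X_t=U_t-\hat U_t$. If $\E|Z|^\beta<\infty$, a fixed delay changes neither rate.

\subsection{Variable-length Codes}
\begin{theorem}\label{th:var}
In the vector model, $R^{\rm var}_\beta=J$ whenever $\E|Z|^\beta<\infty$. Thus $R^{\rm var}_\beta=h$ for diffuse noise, and $R^{\rm var}_\beta=\min\{\log a,H(Z)\}$ for scalar discrete noise with a separating gain.
\end{theorem}

The proof is in Appendix~\ref{app:var}.

\subsection{Fixed-length Codes}
Suppose that scalar noise is not discrete and has a finite moment of order greater than $\beta$. Then $R^{\rm fix}_\beta=\log a$: the lower bound follows from Theorem~\ref{th:var}, and the upper bound from the code of~\cite{KPRS} applied to the sampled system. Discrete noise behaves differently.

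\begin{theorem}\label{th:fix}
Let $Z$ be bounded and discrete with law $P$, and let $a$ be separating. For every $\beta>0$,
\begin{align}
R^{\rm fix}_\beta=\sup_Q\ \frac{\min\{\log a,\,H(Q)\}}{1+D(Q\|P)/(\beta\log a)}, \label{eq:fix}
\end{align}
where $Q$ ranges over the finitely supported laws on $\cZ$. The right side is an upper bound on $R^{\rm fix}_\beta$ for every $a>1$.
\end{theorem}

The converse, in Appendix~\ref{app:fixconv}, lets the noise imitate $Q$ during an initial stretch. The code, in Appendix~\ref{app:fixach}, merges a uniform quantizer with a quantile quantizer. Merging two partitions of the line adds their numbers of cells, so the code has the guarantees of both at essentially the rate of one.

\begin{remark}
For finite $\cZ$, the rate~\eqref{eq:fix} moves from $\min\{\log a,H(Z)\}$ to $\min\{\log a,\log|\cZ|\}$ as $\beta$ goes from $0$ to $\infty$. As an example, take $a=1.2$ and $Z\sim\mathrm{Bernoulli}(0.01)$. Then $R_2^{\rm var}\approx0.056$, $R_2^{\rm fix}\approx0.167$ and $\log a\approx0.182$. Replacing the numerator in~\eqref{eq:fix} by $H(Q)$, which corresponds to lossless streaming alone, gives more than $0.23$.
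\end{remark}

For Gaussian noise, fixed-length block codes attain $\R_U(d)$ under the average distortion criterion~\cite{Gray}. This coding theorem does not extend to general noise.

\begin{corollary}\label{cor:block}
Let $\cZ$ be finite, $P$ not uniform on $\cZ$, $a$ separating and $H(Z)<\log a$. For every $d>0$, fixed-length block codes with mean distortion $d$ need asymptotic rate at least $R_2^{\rm fix}$, and $R_2^{\rm fix}>\R_U(d)$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:fixconv}.

\section{Discussion}

\subsection{Exceptional Gains and Sensitivity}
Some gains must be excluded from Theorem~\ref{th:discrete}. For equiprobable $Z=\pm1$ and $a$ equal to the golden ratio, $J\approx0.9957\log a$~\cite{AZ}, contrary to~\eqref{eq:J}.

The preprint~\cite{OAI} states that the dimension of a self-similar measure on the line is the minimum of one and its random-walk entropy rate divided by its Lyapunov exponent. For finitely supported noise this gives~\eqref{eq:J} whenever $\omega$ is injective on each $\cZ^n$. Our proof of Theorem~\ref{th:fix} uses separation only through~\eqref{eq:J}, so~\cite{OAI} extends that theorem to all but countably many gains. Nothing else here depends on~\cite{OAI}.

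The savings below $\log a$ require the model to be exact. By Theorem~\ref{th:diffuse}, mixing any positive amount of an atomless law into $P$ restores~\eqref{eq:HA}. In particular, the rate does not vary gradually with the dimension of the noise.

\subsection{Parameter Estimation}
Atoms also affect the estimation problem of~\cite{TK}. Theorem~4 there states that the least squares estimate of $a$ has error exponent at least $\log a$ for all zero-mean sub-Gaussian noise. That statement needs a further hypothesis. Let $Z$ be symmetric on $\{-1,0,1\}$ with $1/a<P(0)<1$. On the event $Z_1=\cdots=Z_{n-2}=0$, $Z_{n-1}=Z_n=1$, the estimate equals $a+1$. For error thresholds below one, the exponent is therefore at most $-\log P(0)<\log a$. The cause is that \cite[Lem.~2]{TK} is applied with a negative parameter, where it can fail. The Gaussian results of~\cite{TK} are not affected.

\section{Conclusion}
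We found the rate-distortion function of an unstable autoregression in terms of that of its stationary solution, for diffuse noise in any dimension (Theorem~\ref{th:diffuse}) and for scalar discrete noise with a separating gain (Theorem~\ref{th:discrete}). Its floor is always the variable-length data rate (Theorem~\ref{th:var}), while the fixed-length data rate can be larger (Theorem~\ref{th:fix}). We have not determined the full curve at exceptional gains or for vector noise that is not diffuse. The fixed-length rate for unbounded discrete noise and the dispersion also remain to be found.

\appendices

\section{}
We repeatedly use the following bound for random vectors $X,Y$ in $\R^p$:
\begin{align}
H(\fl X\,|\,\fl Y)\le p\log3+2p\,\E\log(2+|X-Y|). \label{eq:ent}
\end{align}
It follows by comparing the law of each coordinate of $\fl X-\fl Y$ with the weights $\frac13(1+|k|)^{-2}$, $k\in\mathbb Z$, whose sum is less than one.

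\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
\begin{proof}[Proof of (a)]
Only $S_1^\infty$ matters in the conditioning. Let $\Xi$ be an independent standard Gaussian vector in $\R^p$. For an invertible matrix $\G$, put $f(\G)=I(W;\G W+\Xi\,|\,S)$. There is a constant $c_p$, depending only on $p$, such that
\begin{align}
\big|f(\G)-H(\fl{\G W}\,|\,S)\big|\le c_p. \label{eq:fH}
\end{align}
Indeed, $I(W;\G W+\Xi\,|\,\fl{\G W},S)\le\frac p2\log2$, and $H(\fl{\G W}\,|\,\G W+\Xi)$ is bounded by~\eqref{eq:ent}.

Write $\Au W=\Pi Z_1+W'$. The pair $(W',S_2^\infty)$ is a copy of $(W,S_1^\infty)$ and is independent of $Z_1$. The chain rule and data processing give
\begin{align}
f(\G\Au)-f(\G)=I(Z_1;\Au W+\G^{-1}\Xi\,|\,S)\le J_S. \label{eq:incr}
\end{align}
For $\G=\Au^n$ we have $\G^{-1}\Xi\to0$. By lower semicontinuity of mutual information and Fatou's lemma, the middle term of~\eqref{eq:incr} then tends to $J_S$. Hence $f(\Au^n)/n\to J_S$, and~\eqref{eq:fH} gives the limit in (a). Finally,
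\[
f(\Au^n)\le\tfrac12\log\det\big(\mathsf I+\mathrm{Cov}(\Au^nW)\big)\le nh+O(1),
\]
so $J_S\le h$.
\end{proof}

\begin{proof}[Proof of (b)]
For $u\in\R^p$, let $\nu_u$ be the law of $(W+u,S_1^\infty)$. For $0<\delta<1/2$, define the set of almost periods
\[
\mathcal T_\delta=\{u:\ \|\nu_u-\nu_0\|_{\rm TV}\le\delta\}.
\]
This set is bounded, since the law of $W$ is tight. Moreover $W+\Au^{-1}u=\Au^{-1}(\Pi Z_1+W'+u)$, so $\nu_{\Au^{-1}u}$ is the image of $\nu_u$ under a Markov kernel that does not depend on $u$. Therefore $\Au^{-1}\mathcal T_\delta\subseteq\mathcal T_\delta$.

\emph{Step 1: $\mathcal T_\delta$ spans $\R^p$.}
Its span $\mathcal E$ is $\Au$-invariant. Suppose that $\mathcal E\ne\R^p$. Since the noise is diffuse and $S_1$ is discrete, there is a value $s$ of positive probability such that $\Pi Z_1$ modulo $\mathcal E$ is not discrete under the conditional law $P_s$ of $Z_1$ given $S_1=s$. Put $\bar\nu=\int\nu_{\Pi z}\,P_s(dz)$. Then
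\[
\mathbb P[S_1=s]\int D(\nu_{\Pi z}\|\bar\nu)\,P_s(dz)\le J_S<\infty .
\]
Thus $\nu_{\Pi z}\ll\bar\nu$ for $P_s$-almost every $z$, and these points $\Pi z$ meet uncountably many cosets of $\mathcal E$. The space $L^1(\bar\nu)$ is separable. Hence there are $u,u'$ in different cosets with $\|\nu_u-\nu_{u'}\|_{\rm TV}\le\delta$. Then $u-u'\in\mathcal T_\delta\setminus\mathcal E$, a contradiction.

\emph{Step 2: a basis of almost periods.}
Choose $u_1,\ldots,u_p\in\mathcal T_\delta$ such that $|\det(u_1,\ldots,u_p)|$ is at least half of its supremum over such choices. By Cramer's rule, every element of $\mathcal T_\delta$ has coordinates in $[-2,2]$ in this basis. Put
\[
\G=(u_1,\ldots,u_p)^{-1},\qquad X=\G W,\qquad \C=\G\Au^{-1}\G^{-1}.
\]
Since $\Au^{-1}u_i\in\mathcal T_\delta$, the matrix $\C$ lies in the compact set $\mathcal K$ of matrices with entries in $[-2,2]$ and with the characteristic polynomial of $\Au^{-1}$. This set does not depend on $\delta$. On $\mathcal K$ the inverses are bounded, and the powers tend to zero uniformly by the Cayley--Hamilton theorem. Fix $k$ so large that the $k$-th power of every matrix in $\mathcal K$ has $\ell^\infty$ operator norm at most $1/4$.

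Define $\psi(x)=\fl{\C^kx}$ for $x\in\mathbb Z^p$. Iterating~\eqref{eq:incr} gives $f(\G)-f(\G\Au^{-k})\le kJ_S$. We have $\G\Au^{-k}W=\C^kX$, which is within distance $\sqrt p/4$ of $\C^k\fl X$. So~\eqref{eq:ent} and~\eqref{eq:fH} yield
\begin{align}
H\big(\fl X\,\big|\,\psi(\fl X),S\big)\le kJ_S+c_p', \label{eq:fibreup}
\end{align}
where $c'_p$ depends only on $p$.

\emph{Step 3: near uniformity on the fibers of $\psi$.}
If $x\in\R^p$, $y\in\mathbb Z^p$ and $\C^kx\in y+[\frac14,\frac34)^p$, then $\psi(\fl x)=y$. Comparing volumes, every fiber of $\psi$ has at least $2^{-p}e^{kh}$ points. Every fiber also has $\ell^1$ diameter at most an integer $L$ that depends only on $k$ and $\mathcal K$.

Let $\pi(x)=\mathbb P[\fl X=x\,|\,S]$, and let $\bar\pi(x)$ be the average of $\pi$ over the fiber containing $x$. Because $u_1,\ldots,u_p\in\mathcal T_\delta$,
\[
\E\sum_x|\pi(x)-\pi(x+v)|\le2\delta\|v\|_1,\qquad v\in\mathbb Z^p .
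\]
Summing over $\|v\|_1\le L$ gives $\E\sum_x|\pi(x)-\bar\pi(x)|\le2\delta L(2L+1)^p$. The left side is the mean $\ell^1$ distance between the conditional law of $\fl X$ given $(\psi(\fl X),S)$ and the uniform law on its fiber. The fibers have at most $(2L+1)^p$ points, so uniform continuity of entropy shows that the left side of~\eqref{eq:fibreup} is at least $kh-p\log2-1$ when $\delta$ is small enough. Therefore $kh-p\log2-1\le kJ_S+c'_p$ for all large $k$, and $J_S\ge h$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:floor}}\label{app:floor}
\begin{proof}
By~\eqref{eq:UV}, $\Au^nW=\Pi U_n-\Pi V_n$. Hence $H(T_n)$ and $H(\fl{\Pi U_n})$ differ by $O(1)$, and Lemma~\ref{lem:growth}(a) with constant $\phi$ gives the first claim.

Next, $U_t-V_t-\Au^{t-n}T_n=\Au^{t-n}(\Au^nW-T_n)-\A^t(\mathsf I-\Pi)V_0$. The two terms decay geometrically away from $t=n$ and $t=0$, respectively, so
\begin{align}
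\sum_{t=1}^n\E\big|U_t-V_t-\Au^{t-n}T_n\big|^2=O(1). \label{eq:close}
\end{align}

For the upper bound, generate $\hat V_1^n$ from $V_1^n$ with distortion $d'<d$, and set $\hat U_t=\hat V_t+\Au^{t-n}T_n$. By~\eqref{eq:close}, $\hat U_1^n$ has distortion at most $d$ for large $n$. Also
\[
I(U_1^n;\hat U_1^n)\le I(\mathbf Z;\hat V_1^n,T_n)\le I(V_1^n;\hat V_1^n)+H(T_n).
\]
Thus $\R_U(d)\le\R_V(d')+J$. Let $d'\uparrow d$.

For the lower bound, generate $\hat U_1^n$ from $U_1^n$ with distortion at most $d$, and set $\hat V_t=\hat U_t-\Au^{t-n}T_n$. Since $\E|U_n-\hat U_n|^2\le nd$, the bound~\eqref{eq:ent} gives $H(T_n|\hat U_1^n)=O(\log n)$. Together with~\eqref{eq:close}, this yields
\begin{align}
I(U_1^n;\hat U_1^n)\ge I(\mathbf Z;\hat V_1^n,T_n)-O(\log n),\qquad
\tfrac1n\E|V_1^n-\hat V_1^n|^2\le d+o(1), \label{eq:transfer}
\end{align}
uniformly over the choice of $\hat U_1^n$. Finally, $I(\mathbf Z;\hat V_1^n,T_n)\ge H(T_n)=nJ+o(n)$.
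\end{proof}

\subsection{Proof of Theorem~\ref{th:diffuse}}\label{app:diffuse}
\begin{proof}
Lemma~\ref{lem:growth}(b) gives $J=h$, so only the lower bound on $\R_U$ is needed. Take $\hat V_1^n$ as in~\eqref{eq:transfer}, fix $\gamma>0$, and let $S_t=\gamma\fl{Z_t/\gamma}$. By the chain rule and Lemma~\ref{lem:growth},
\[
I(\mathbf Z;\hat V_1^n,T_n)\ge I(S;\hat V_1^n)+H(T_n|S)=I(S;\hat V_1^n)+nh+o(n).
\]
Let $V^S$ be the stationary solution driven by $S$. Then $|V_t-V_t^S|\le c_{\A}\gamma$ for a constant $c_{\A}$. Draw $\tilde V_1^n$ from the conditional law of $\hat V_1^n$ given $S$, independently of $\mathbf Z$ given $S$. Then $I(V_1^n;\tilde V_1^n)\le I(S;\hat V_1^n)$, and $(V^S,\tilde V_1^n)$ has the same law as $(V^S,\hat V_1^n)$. By the triangle inequality, $\tilde V_1^n$ reproduces $V_1^n$ with distortion at most $d_\gamma=(\sqrt d+3c_{\A}\gamma)^2$ for large $n$. Hence $I(S;\hat V_1^n)\ge n\R_V(d_\gamma)$ and $\R_U(d)\ge h+\R_V(d_\gamma)$. Let $\gamma\to0$.
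\end{proof}

\section{}\label{app:B}
When $\cZ$ is bounded, put $c=\sup_{z\in\cZ}|z|/(a-1)$, so that $\sum_{i>k}a^{-i}|z_i|\le ca^{-k}$ for every noise sequence. Theorems~\ref{th:discrete} and~\ref{th:fix} are trivial for constant noise, so we assume $|\cZ|\ge2$.

\subsection{Three Known Results}
\subsubsection*{Fact 1 (a special case of {\cite[Th.~1.11]{Shm}})}
Let $\tau$ be a uniquely ergodic homeomorphism of a compact metric space $\mathcal Y$. Let $0<\lambda<1$ and $2\le N\le1/\lambda$, and let $y\mapsto\mathcal D(y)$ be a locally constant map into the $N$-point subsets of $\R$. Let $\mu_y$ be the law of $\sum_{b\ge0}\lambda^b\xi_b$, where the $\xi_b$ are independent and uniform on $\mathcal D(\tau^by)$. Suppose there is $\varepsilon>0$ such that, for infinitely many $K$ and all $y$, the $N^K$ possible sums $\sum_{b<K}\lambda^b\xi_b$ are at least $\varepsilon^K$ apart. Then for each $q>1$, uniformly in $y$,
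\[
\lim_{j\to\infty}\frac1j\log_2\sum_{i\in\mathbb Z}\mu_y\big([i2^{-j},(i+1)2^{-j})\big)^q=-(q-1)\frac{\log N}{\log(1/\lambda)} .
\]

\subsubsection*{Fact 2 (Jewett--Krieger~\cite{Jewett,Krieger})}
Every invertible ergodic transformation of a standard probability space is isomorphic to a uniquely ergodic homeomorphism of a Cantor set or of a finite set.

\subsubsection*{Fact 3 (\cite{Schreiber,SS})}
Let $\sigma$ be a continuous self-map of a compact metric space, and let $\psi_K$ be continuous real functions with $\psi_{K+L}\le\psi_K+\psi_L\circ\sigma^K$. Then $\lim_K\frac1K\max\psi_K=\sup_\pi\lim_K\frac1K\int\psi_K\,d\pi$, where $\pi$ ranges over the ergodic invariant probability measures.

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Put $\lambda=a^{-m}$ and $N=\min\{\fl{a^m},|\cZ|^m\}$. Enlarge every list to size $N$. If $N=1$ there is nothing to prove. Let $\Omega$ be the compact space of two-sided sequences of lists of size $N$, with shift $\sigma$. Let $\varphi_K\colon\Omega\to\R$ be the logarithm of the maximum over $x$ of the left side of~\eqref{eq:count}. It has two properties.

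First, $\varphi_{K+L}\le\varphi_K+\varphi_L\circ\sigma^K+\log\lceil1+2c\rceil$. Indeed, if the sum over $K+L$ blocks lies in a given interval of length $\lambda^{K+L}$, then the sum over the first $K$ blocks lies in a given interval of length $(1+2c)\lambda^K$. Once those blocks are fixed, the rescaled sum over the others lies in a given interval of length $\lambda^L$.

Second, replacing one list changes $\varphi_K$ by at most $\log N$. Indeed, fixing the word in that list only translates the interval. So the maximal count lies between $1$ and $N$ times the maximal count with that block omitted.

By the first property and Fact~3, applied to $\varphi_K+\log\lceil1+2c\rceil$, it suffices to show that $\int\varphi_K\,d\pi=o(K)$ for each ergodic $\pi$ on $\Omega$. By Fact~2 there are a uniquely ergodic system $(\mathcal Y,\tau)$ and a measurable list-valued map $\cL$ such that $(\cL(\tau^{b-1}y))_b$ has law $\pi$ under the invariant measure. Measurable subsets of $\mathcal Y$ can be approximated in measure by clopen sets. Hence for any $\epsilon>0$ there is a locally constant $\cL'$ that agrees with $\cL$ outside a set of measure $\epsilon$.

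Apply Fact~1 to $\mathcal D(y)=\omega(\cL'(y))$. To check separation, note that $\Delta_n$ is nonincreasing. So $\Delta_n\ge\varepsilon^n$ with $n\ge m$ implies $\Delta_{Km}\ge\varepsilon^{2mK}$ for $K=\fl{n/m}$. Fact~1 shows that every interval of length $(1+2c)\lambda^K$ has $\mu_y$-measure at most $N^{-K(1-1/q)}e^{o(K)}$, uniformly in $y$. Each word counted in~\eqref{eq:count} contributes mass $N^{-K}$ to $[x-c\lambda^K,x+(1+c)\lambda^K]$. For the lists $\cL'(\tau^{b-1}y)$, the count is therefore at most $N^{K/q}e^{o(K)}$. By the second property,
\[
\int\varphi_K\,d\pi\le K(1/q+\epsilon)\log N+o(K).
\]
Let $q\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:discrete}}
\begin{proof}
Denote the right side of~\eqref{eq:main} by $\Phi(d)$.

\emph{Achievability.} Describe $Z_1^k$ exactly, where $k=\lceil(1-\theta)n\rceil$. The process $U_{k+t}-a^tU_k$ is an independent copy of $U_t$. Describe its first $n-k$ values with distortion $d/\theta$. Theorem~\ref{th:floor} gives $\R_U(d)\le\Phi(d)$.

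\emph{Converse.} For $s\ge0$, put $F(s)=\inf_{x>0}\{\R_V(x)+sx\}$. We will show that
\begin{align}
\R_U(d)+sd\ge\min\{H(Z),\ \log a+F(s)\}. \label{eq:lagr}
\end{align}
This suffices, for the following reason. The function $\Phi$ is finite and nonincreasing, and it is convex because the expression in~\eqref{eq:main} is jointly convex in $(\theta,d)$. So there is $s\ge0$ with $\Phi(d)+sd\le\Phi(x)+sx$ for all $x>0$. Since $\Phi(x)\le\min\{H(Z),\log a+\R_V(x)\}$, the right side of~\eqref{eq:lagr} is at least $\Phi(d)+sd$.

In Steps 1--3 the set $\cZ$ is finite.

\emph{Step 1: tilted information of a short block.}
Fix $\ell\ge1$. For $z\in\cZ^\ell$, define $v(z)\in[-c,c]^\ell$ by $v_t(z)=-\sum_{j=1}^{\ell-t}a^{-j}z_{t+j}$. Since $V_t-v_t(Z_1^\ell)=a^{t-\ell}V_\ell$,
\begin{align}
|V_1^\ell-v(Z_1^\ell)|\le c'=c/\sqrt{1-a^{-2}}. \label{eq:trunc}
\end{align}
Let $F_\ell$ be the infimum of $I(Z_1^\ell;Y)+s\E|v(Z_1^\ell)-Y|^2$ over reproductions $Y$. We use its standard dual description~\cite{Csiszar}. It equals the minimum over laws $\pi$ of $\E\jmath_\pi(Z_1^\ell)$, where
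\[
\jmath_\pi(z)=-\log\int e^{-s|v(z)-y|^2}\pi(dy).
\]
The minimum is attained by a law on $[-c,c]^\ell$. Write $\jmath$ for the corresponding function. Differentiating in the direction of a point mass gives
\begin{align}
\sum_zP(z)\,e^{\jmath(z)-s|v(z)-y|^2}\le1\quad\text{for all }y\in\R^\ell, \label{eq:dual}
\end{align}
where $P(z)$ denotes the product probability. The optimal $Y$ can be taken in the cube, so by~\eqref{eq:trunc} its distortions per letter with respect to $v(Z_1^\ell)$ and $V_1^\ell$ differ by $O(\ell^{-1/2})$. Hence
\begin{align}
\tfrac1\ell\E\jmath(Z_1^\ell)=F_\ell/\ell\ge F(s)-O(\ell^{-1/2}). \label{eq:Fl}
\end{align}

\emph{Step 2: lists.}
Let $m$ be a multiple of $\ell$, and put $N=\fl{a^m}$. Extend $v$ to $\cZ^m$ by concatenation and $\jmath$ by addition over sub-blocks of length $\ell$. By~\eqref{eq:dual}, the weights
\[
g(z|y)=P(z)\,e^{\jmath(z)-s|v(z)-y|^2},\qquad z\in\cZ^m,
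\]
sum to at most one for every $y\in\R^m$.

Take $\hat V_1^n$ as in~\eqref{eq:transfer}, and let $K=\fl{n/m}$. For $b\le K$, let $Z^{(b)}$ and $\hat V^{(b)}$ be the $b$-th blocks of length $m$. Sort $\cZ^m$ by decreasing $g(\cdot|\hat V^{(b)})$, breaking ties by a fixed rule, and cut it into consecutive lists of $N$ words; the last may be shorter. Let $\Gamma_b$ be the index of the list that contains $Z^{(b)}$. A word of weight $g$ has rank at most $1/g$, so its list has index at most $2\max\{1,1/(Ng)\}$. Therefore
\begin{align}
\log\Gamma_b\le\log2+s\big|v(Z^{(b)})-\hat V^{(b)}\big|^2+\Big(\log\frac1{P(Z^{(b)})}-\jmath(Z^{(b)})-\log N\Big)^{\!+}. \label{eq:Gamma}
\end{align}
Since $\Gamma_b\le|\cZ|^m$, comparison with weights proportional to $1/i$ gives
\begin{align}
H(\Gamma_b)\le\E\log\Gamma_b+\log(1+m\log|\cZ|). \label{eq:HGamma}
\end{align}

\emph{Step 3: counting.}
Given $\hat V_1^n$ and $\Gamma_1^K$, each block $Z^{(b)}$ lies in a known list of size at most $a^m$. Given $T_n$, the sum $\omega(Z_1^{Km})$ lies in a known interval of length $(1+2c)a^{-Km}$. Lemma~\ref{lem:count} therefore gives $H(Z_1^{Km}\,|\,\hat V_1^n,T_n,\Gamma_1^K)=o(n)$. Consequently
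\[
I(\mathbf Z;\hat V_1^n,T_n)\ge KmH(Z)-\sum_{b=1}^KH(\Gamma_b)-o(n).
\]
By~\eqref{eq:transfer} and~\eqref{eq:trunc},
\[
\frac1n\sum_{b=1}^K\E\big|v(Z^{(b)})-\hat V^{(b)}\big|^2\le\big(\sqrt d+c'/\sqrt\ell\,\big)^2+o(1).
\]
By the law of large numbers, the expectation of the last term of~\eqref{eq:Gamma}, divided by $m$, tends to $(H(Z)-F_\ell/\ell-\log a)^+$ as $m\to\infty$. Combine these facts with~\eqref{eq:transfer}, \eqref{eq:Gamma} and~\eqref{eq:HGamma}, and let first $n$ and then $m$ tend to infinity:
\[
\R_U(d)+s\big(\sqrt d+c'/\sqrt\ell\,\big)^2\ge\min\{H(Z),\ \log a+F_\ell/\ell\}.
\]
Letting $\ell\to\infty$ and using~\eqref{eq:Fl} proves~\eqref{eq:lagr} for finite $\cZ$.

\emph{Step 4: infinitely many atoms.}
Fix an atom $z_0$ and a finite set $\mathcal F\subset\cZ$ that contains it. Put $Z'_t=Z_t$ if $Z_t\in\mathcal F$ and $Z'_t=z_0$ otherwise, and put $S_t=Z_t-Z'_t$. Primes will mark objects driven by $Z'$.

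Subtracting $\sum_{i=1}^ta^{t-i}S_i$ from a reproduction $\hat U_t$ of $U_t$ gives a reproduction $\hat U'_t$ of $U'_t$ with the same error. Suppressing the indices $1,\ldots,n$,
\[
I(U';\hat U')\le I(Z';S)+I(Z';\hat U|S)\le nI(Z'_1;S_1)+I(U;\hat U).
\]
The variables $Z'_1$ and $S_1$ are independent given the indicator of $\{Z_1\in\mathcal F\}$. So $I(Z'_1;S_1)$ is at most the entropy of that indicator. As $\mathcal F\uparrow\cZ$, we obtain $\R_U(d)\ge\R_{U'}(d)-o(1)$.

In the same limit, $H(Z')\to H(Z)$ and $\gamma^2=\E|V_0-V'_0|^2\to0$. A reproduction of $V'$ also reproduces $V$, so $\R_V((\sqrt x+\gamma)^2)\le\R_{V'}(x)$. Only the bounded range $x\le\mathrm{Var}[V'_0]$ matters in the infimum that defines $F'(s)$. Hence $F'(s)\ge F(s)-O(\gamma)$. Thus~\eqref{eq:lagr} for $Z'$ implies~\eqref{eq:lagr} for $Z$.
\end{proof}

\section{}

\subsection{Proof of Theorem~\ref{th:var}}\label{app:var}
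\begin{proof}
If~\eqref{eq:stable} holds, then by~\eqref{eq:ent} the entropy of $\fl{\Pi U_n}$ given the words sent by time $n$ is bounded. The entropy of those words is at most their expected total length in nats. By Theorem~\ref{th:floor}, the rate is at least $J$.

For achievability, fix $m$. At time $bm$ send $Y_b=\fl{\Pi U_{bm}}$, using a Shannon code for its conditional law given $Y_1^{b-1}$. Set $Y_0=0$ and $\hat U_t=\Au^{t-bm}Y_b$ for $bm\le t<(b+1)m$. The unstable part of the error involves only a rounding error and fewer than $m$ noise terms, and the stable part of $U_t$ has a bounded $\beta$-th moment. So~\eqref{eq:stable} holds.

The vector
\[
\Pi U_{bm}-\Au^{-m}Y_{b+1}=\Au^{-m}\big(\Pi U_{(b+1)m}-Y_{b+1}\big)-\sum_{j=1}^m\Au^{-j}\Pi Z_{bm+j}
\]
has a first moment that is bounded uniformly in $b$ and $m$. By~\eqref{eq:ent}, $H(Y_b|Y_{b+1})\le c_0$ for a constant $c_0$. Hence $H(Y_1^K)\le H(Y_K)+Kc_0$, and the rate is at most $J+(c_0+\log2)/m$. Let $m\to\infty$.
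\end{proof}

\subsection{Converse Proof for Theorem~\ref{th:fix}}\label{app:fixconv}
\begin{proof}
We use only that $\hat U_n$ takes at most $e^{nR+o(n)}$ values and that $\E|U_n-\hat U_n|^\beta\le e^{o(n)}$. Fix a finitely supported $Q$, and put $J_Q=\min\{\log a,H(Q)\}$. We may assume $R<J_Q$. Choose $\theta\in(R/J_Q,1)$, and put $k=\lceil\theta n\rceil$.

Let $\mathbb Q$ be the law under which $Z_1,\ldots,Z_k$ are i.i.d.\ with law $Q$ and the later noise keeps law $P$. Let $\mathcal B=\{|U_n-\hat U_n|\ge a^{n-k}\}$. Outside $\mathcal B$ we have $|U_k-a^{k-n}\hat U_n|\le1+c$, and always $|U_k|\le ca^k$. Conditioning on the indicator of $\mathcal B$ gives
\[
H_{\mathbb Q}(\fl{U_k})\le nR+\mathbb Q[\mathcal B]\,k\log a+o(n).
\]
By Theorem~\ref{th:floor} and~\eqref{eq:J}, applied to $Q$, the left side is $kJ_Q+o(n)$. Hence $\liminf_n\mathbb Q[\mathcal B]>0$.

Under $\mathbb Q$, the normalized log-likelihood ratio $\frac1k\log\frac{d\mathbb Q}{d\mathbb P}$ tends to $D(Q\|P)$ in probability. It follows that $\mathbb P[\mathcal B]\ge e^{-kD(Q\|P)-o(n)}$, and so
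\[
\E|U_n-\hat U_n|^\beta\ge a^{\beta(n-k)}e^{-kD(Q\|P)-o(n)}.
\]
Therefore $(1-\theta)\beta\log a\le\theta D(Q\|P)$. Letting $\theta\downarrow R/J_Q$ gives $R\ge J_Q/(1+D(Q\|P)/(\beta\log a))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
A block code with mean distortion $d$ has $\E|U_n-\hat U_n|^2\le nd$, so the preceding proof applies with $\beta=2$, along any sequence of blocklengths. Moving $Q$ from $P$ toward the uniform law increases $H(Q)$ to first order and $D(Q\|P)$ only to second order. Thus $R_2^{\rm fix}>H(Z)=\R_U(d)$.
\end{proof}

\subsection{Achievability Proof for Theorem~\ref{th:fix}}\label{app:fixach}
\begin{proof}
Denote the right side of~\eqref{eq:fix} by $R^\star$. For bounded noise, a uniform quantizer works at every rate above $\log a$~\cite{TM}, so assume $R^\star<\log a$. Choose integers $m,M$ such that $r=\frac1m\log M$ lies in $(R^\star,\log a)$. We construct a code that sends one of $9M$ symbols every $m$ steps. Its rate $r+\frac1m\log9$ can be made arbitrarily close to $R^\star$.

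\emph{Step 1: a tilted law.}
Put $\rho=\beta\log a/r$. By the definition of $R^\star$, and since $R^\star<r$, every finitely supported $Q$ satisfies
\[
\min_{0\le\alpha\le1}\big\{(1-\alpha)\log a+\alpha H(Q)-D(Q\|P)/\rho\big\}\le R^\star .
\]
The expression in braces is concave in $Q$ and affine in $\alpha$. By the minimax theorem, a single $\alpha$ serves for all $Q$. It is positive, because $R^\star<\log a$ and $D(Q\|P)$ can be made arbitrarily small.

Put $q=1/(1+\alpha\rho)$ and $H_q=\frac1{1-q}\log\sum_zP(z)^q$. The Gibbs variational formula gives $\sup_Q\{\alpha H(Q)-D(Q\|P)/\rho\}=\alpha H_q$. Hence
\begin{align}
(1-\alpha)\log a+\alpha H_q\le R^\star. \label{eq:renyi}
\end{align}
In particular $H_q<\infty$. Let $w$ be the law on $\cZ$ proportional to $P^q$, and use the same letter for its product measure on $\cZ^{\mathbb N}$. Put $\Lambda_k=-\sum_{i=1}^k\log w(Z_i)$. Since $\E[w(Z)^{-\alpha\rho}]=e^{\alpha\rho H_q}$, the Chernoff bound gives
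\begin{align}
\mathbb P[\Lambda_k\ge x]\le e^{\alpha\rho(kH_q-x)}. \label{eq:chernoff}
\end{align}

\emph{Step 2: the code.}
The code runs in epochs. An epoch starts when the decoder knows the state exactly, as it does at time $0$. Subtract the free evolution of that state and restart the clock, so that $U_0=0$. Put $W_t=a^{-t}U_t=\omega(Z_1^t)$, $\hat W_0=0$ and $\mathcal C_0=\cZ^{\mathbb N}$. At time $bm$ both sides compute at most $3M$ \emph{marks}:
\begin{itemize}
\item the grid points $\hat W_{b-1}+2jcM^{-b}$, for $|j|\le M$;
\item the lower $j/M$-quantiles, for $1\le j<M$, of $\omega(z_1^{bm})$ when $z$ has law $w(\cdot\,|\,\mathcal C_{b-1})$.
\end{itemize}
The encoder sends a mark $\hat W_b$ nearest to $W_{bm}$, together with the sign of $W_{bm}-\hat W_b$ in $\{-,0,+\}$. The decoder outputs $\hat U_t=a^t\hat W_b$ until the next transmission.

If the sign is $0$, a new epoch starts. Otherwise both sides know the component $\mathcal I_b$ of the complement of the marks that contains $W_{bm}$, and they set
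\[
\mathcal C_b=\{z\in\mathcal C_{b-1}:\ \omega(z_1^{bm})\in\mathcal I_b\}.
\]
This set contains every sequence that begins with $Z_1^{bm}$, so it has positive $w$-measure. The choice of quantiles gives $w(\mathcal C_b)\le M^{-b}$.

\emph{Step 3: the error within an epoch.}
Suppose that the epoch is still running after the transmission at time $t=bm$, $b\ge1$. We claim:
\begin{enumerate}
\item[(i)] $|W_t-\hat W_b|\le cM^{-b}=ce^{-tr}$;
\item[(ii)] $\Lambda_t\ge tr$;
\item[(iii)] if $k\le t$ and $\Lambda_k<tr$, then $|W_t-\hat W_b|\le3ca^{-k}$.
\end{enumerate}
Claim (i) follows by induction. Since $M\le a^m$,
\[
|W_{bm}-\hat W_{b-1}|\le cM^{-(b-1)}+ca^{-(b-1)m}\le2cM^{-(b-1)},
\]
and the grid covers this range with spacing $2cM^{-b}$. Claim (ii) holds because $e^{-\Lambda_t}\le w(\mathcal C_b)\le e^{-tr}$.

For (iii), the sequences that begin with $Z_1^k$ have $w$-measure $e^{-\Lambda_k}>w(\mathcal C_b)$. So one of them, say $z$, has $\omega(z_1^{jm})\notin\mathcal I_j$ for some $j\le b$. Necessarily $jm>k$. Now $W_{jm}\in\mathcal I_j$ and $|W_{jm}-\omega(z_1^{jm})|\le2ca^{-k}$. A mark therefore lies within $2ca^{-k}$ of $W_{jm}$, which gives $|W_{jm}-\hat W_j|\le2ca^{-k}$. At each later step $i$, the previous estimate is itself a mark, so the error grows by at most $|W_{im}-W_{(i-1)m}|$. These increments sum to at most $ca^{-k}$. This proves (iii).

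Let $\kappa$ be the least integer $k\ge tr/\log a$ with $\Lambda_k\ge tr$. By (ii), $\kappa\le t$. If $\kappa=\lceil tr/\log a\rceil$, apply (i); otherwise apply (iii) with $k=\kappa-1$. In both cases $|U_t-\hat U_t|\le3ca^{t-\kappa+1}$. Therefore
\begin{align}
|U_t-\hat U_t|^\beta\le(3ca)^\beta\sum_{tr/\log a\le k\le t}a^{\beta(t-k)}\,\mathbf 1\{\Lambda_k\ge tr\}. \label{eq:epoch}
\end{align}

\emph{Step 4: summation.}
Recall that $\beta\log a=\rho r$. For $k\log a\ge tr$, the bounds~\eqref{eq:chernoff} and~\eqref{eq:renyi} give
\[
a^{\beta(t-k)}\,\mathbb P[\Lambda_k\ge tr]\le e^{\rho[(1-\alpha)tr+\alpha kH_q-kr]}\le e^{-\rho(r-R^\star)k}.
\]
After any transmission, either the error is zero or the current epoch has some age $t\in\{m,2m,\ldots\}$. For each fixed $t$, the right side of~\eqref{eq:epoch} is a function of the last $t$ noise values, which are i.i.d.\ with law $P$. Summing over $t$ bounds the $\beta$-th moment of the error by
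\[
(3ca)^\beta\sum_{t\ge1}\ \sum_{k\ge tr/\log a}e^{-\rho(r-R^\star)k}<\infty,
\]
uniformly over transmission times. Between transmissions, an error of size $x$ grows to at most $a^m(x+c)$. Hence~\eqref{eq:stable} holds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{TK} P.~Tian and V.~Kostina, ``Nonstationary Gauss-Markov processes: Parameter estimation and dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:1907.00304.
\bibitem{LiEG} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{Berger} T.~Berger, ``Information rates of Wiener processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, 1970.
\bibitem{Gray} R.~M. Gray, ``Information rates of autoregressive processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, 1970.
\bibitem{HA} T.~Hashimoto and S.~Arimoto, ``On the rate-distortion function for the nonstationary Gaussian autoregressive process,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.
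\bibitem{GH} R.~M. Gray and T.~Hashimoto, ``A note on rate-distortion functions for nonstationary Gaussian autoregressive processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Tasci} E.~Tasci and V.~Kostina, ``Dispersion of Gaussian sources with memory,'' arXiv:2602.09176, 2026.
\bibitem{SM} A.~Sahai and S.~Mitter, ``Source coding and channel requirements for unstable processes,'' arXiv:cs/0610143, 2006.
\bibitem{WB} W.~S. Wong and R.~W. Brockett, ``Systems with finite communication bandwidth constraints II: Stabilization with limited information feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{TM} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{NE} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
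\bibitem{KPRS} V.~Kostina, Y.~Peres, G.~Ranade and M.~Sellke, ``Exact minimum number of bits to stabilize a linear system,'' arXiv:1807.07686, 2018.
\bibitem{Jelinek} F.~Jelinek, ``Buffer overflow in variable length coding of fixed rate sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{CS} C.~Chang and A.~Sahai, ``The error exponent with delay for lossless source coding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2006.
\bibitem{Led} F.~Ledrappier, ``Une relation entre entropie, dimension et exposant pour certaines marches al\'eatoires,'' \emph{C. R. Acad. Sci. Paris}, vol.~296, 1983.
\bibitem{FH} D.-J. Feng and H.~Hu, ``Dimension theory of iterated function systems,'' \emph{Comm. Pure Appl. Math.}, vol.~62, 2009.
\bibitem{Hoch} M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol.~180, 2014.
\bibitem{Varju} P.~P. Varj\'u, ``On the dimension of Bernoulli convolutions for all transcendental parameters,'' \emph{Ann. of Math.}, vol.~189, 2019.
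\bibitem{OAI} OpenAI, ``The entropy-rate dimension formula for self-similar measures on the line,'' preprint, github.com/openai/math, 2026.
\bibitem{Hoch2} M.~Hochman, ``Some problems on the boundary of fractal geometry and additive combinatorics,'' in \emph{Recent Developments in Fractals and Related Fields}, Birkh\"auser, 2017.
\bibitem{Shm} P.~Shmerkin, ``On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions,'' \emph{Ann. of Math.}, vol.~189, 2019.
\bibitem{JR} T.~Jordan and A.~Rapaport, ``Dimension of ergodic measures projected onto self-similar sets with overlaps,'' \emph{Proc. London Math. Soc.}, vol.~122, 2021.
\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{BF} J.~Barral and D.-J. Feng, ``On multifractal formalism for self-similar measures with overlaps,'' \emph{Math. Z.}, vol.~298, 2021.
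\bibitem{KNZ} M.~Kesseb\"ohmer, A.~Niemann and S.~Zhu, ``Quantization dimensions of compactly supported probability measures via R\'enyi dimensions,'' \emph{Trans. Amer. Math. Soc.}, vol.~376, 2023.
\bibitem{AZ} J.~C. Alexander and D.~Zagier, ``The entropy of a certain infinitely convolved Bernoulli measure,'' \emph{J. London Math. Soc.}, vol.~44, 1991.
\bibitem{Jewett} R.~I. Jewett, ``The prevalence of uniquely ergodic systems,'' \emph{J. Math. Mech.}, vol.~19, 1970.
\bibitem{Krieger} W.~Krieger, ``On unique ergodicity,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, 1972.
\bibitem{Schreiber} S.~J. Schreiber, ``On growth rates of subadditive functions for semiflows,'' \emph{J. Differential Equations}, vol.~148, 1998.
\bibitem{SS} R.~Sturman and J.~Stark, ``Semi-uniform ergodic theorems and applications to forced systems,'' \emph{Nonlinearity}, vol.~13, 2000.
\bibitem{Csiszar} I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, 1974.
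\end{thebibliography}

\end{document}
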